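\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Totally positive extreme value copulas are hierarchical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Extreme value copulas are always positively associated. We ask when they are totally positive.
In dimension two we give a complete answer, for the Markov kernel and for the density, in terms of log-concavity.
In higher dimensions total positivity forces a hierarchy. If the density is MTP2, or if merely all Markov kernels of one coordinate given one or two others are totally positive, then the distances $1-\chi_{ij}$ formed from the tail dependence coefficients agree with an ultrametric up to a universal factor, which does not depend on the dimension.
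Conversely, every finite ultrametric bounded by $1$ arises, up to a factor $3$, from an extreme value copula with MTP2 density.
For MTP2 densities we also show that tail dependence cannot decay to zero along chains.
Hence a max-stable process with Gumbel margins and MTP2 densities cannot be continuous in probability on an interval, and a stationary ergodic max-stable sequence with MTP2 densities is i.i.d.
Finally, we determine the nested Gumbel copulas and the infinite exchangeable max-stable sequences that have MTP2 densities, and show that no nontrivial H\"usler--Reiss or Galambos copula has one in dimension three or more.
\end{abstract}

\section{Introduction}

Extreme value copulas (EVC) describe the dependence between componentwise maxima, and this dependence is positive by construction. Every EVC is associated \cite{MO}, and every bivariate EVC is stochastically increasing \cite{GG}. Total positivity is a stronger requirement. It can be imposed on the density (d-TP2 in dimension two, d-MTP2 in general, see \cite{KR}) or on the Markov kernel (MK-TP2, see \cite{CG,FT}), and it holds for some EVCs but not for others.

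Fuchs and Tschimpke \cite{FT} asked which bivariate EVCs are MK-TP2. They found several necessary conditions and a sufficient one. Fuchs and Wang \cite{FW} extended the kernel property to higher dimensions under the name cMTP2 and characterized it for Archimedean copulas. Gumbel copulas, being Archimedean, are known to be d-MTP2 in every dimension \cite{MS}. R\"ottger, Engelke and Zwiernik \cite{REZ} studied total positivity of threshold exceedances instead of maxima. Their property, EMTP2, is common: it holds for all H\"usler--Reiss models whose precision matrix is a graph Laplacian, and so on every connected graph. One might expect totally positive EVCs to be equally flexible. We show that this is true in dimension two and false beyond it.

In dimension two, an EVC is MK-TP2 if and only if a certain distribution function is log-concave. Apart from independence, it is d-TP2 if and only if it satisfies the log-concavity condition that characterizes EMTP2 (Theorems \ref{T.MK} and \ref{T.d}). The first result completes the analysis in \cite{FT}.

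Our main results concern the upper tail dependence coefficients $\chi_{ij}$ of an EVC of arbitrary dimension. Suppose that all Markov kernels of one coordinate given one or two others are totally positive, which is implied by d-MTP2 and by cMTP2. Theorem \ref{T.ultra} provides a universal constant $c_*$ such that
\begin{equation}\label{E.ultra}
 1-\chi_{i_0i_N}\le c_*\max_{1\le l\le N}\,(1-\chi_{i_{l-1}i_l})
\end{equation}
for all indices $i_0,\dots,i_N$. The triangle inequality would give a sum of $N$ terms here. Inequality \eqref{E.ultra} says that $1-\chi$ is an ultrametric up to the factor $c_*$, so that the coordinates are arranged in nested clusters. Up to constant factors there is no other restriction on these distances (Corollary \ref{C.converse}). Since \eqref{E.ultra} is informative only for strong dependence, we complement it in Theorem \ref{T.weak}: for a d-MTP2 EVC, if all $\chi_{i_{l-1}i_l}\ge\varepsilon>0$, then $\chi_{i_0i_N}$ has a positive lower bound depending on $\varepsilon$ alone. The constants in both theorems come from compactness arguments and are not explicit.

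Thus d-MTP2 is incompatible with the two basic features of max-stable models in space and time, namely continuity and decay of dependence (Corollary \ref{C.process}). Gaussian models have no such obstruction, as the Ornstein--Uhlenbeck process shows. The closest result in spirit that we know is that of Papastathopoulos and Strokorb \cite{PS}: for max-stable laws with positive continuous density, conditional independence implies independence.

We also settle the question for several standard families. Nontrivial H\"usler--Reiss and Galambos copulas are d-TP2 in dimension two and never d-MTP2 in higher dimensions. A nested Gumbel copula with root parameter greater than $1$ is d-MTP2 exactly when the parameter at least doubles at each proper nesting. Among infinite exchangeable max-stable sequences, only the Gumbel family is d-MTP2 in all dimensions.

Section \ref{S.not} fixes notation and Section \ref{S.dep} defines the dependence properties. Section \ref{S.biv} treats dimension two, Section \ref{S.multi} contains the main results, and Section \ref{S.fam} deals with specific families. Two longer lemmas are proved in Section \ref{S.supp}.

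\section{Notation and preliminaries}\label{S.not}

Let $U$ be a random vector whose distribution function is a $d$-dimensional EVC $C$. The properties studied here are invariant under increasing changes of the margins, and we work with the standard Gumbel variables $X_i:=-\log(-\log U_i)$. By the spectral representation \cite{dH} there are random variables $W_i\ge0$ with $\E W_i=1$ such that
\[
 \PP(X\le x)=e^{-V(x)},\qquad V(x)=\E\max_i W_ie^{-x_i}.
\]
In particular $V(x+t\one)=e^{-t}V(x)$, where $\one=(1,\dots,1)$. Put
\[
 \chi_{ij}:=\E\min\{W_i,W_j\},\qquad \delta_{ij}:=1-\chi_{ij}=\tfrac12\E|W_i-W_j|.
\]
Then $\chi_{ij}$ is the upper tail dependence coefficient, $\delta$ is a pseudometric, and
\begin{equation}\label{E.diag}
 \PP(X_i\le0,X_j\le0)=e^{-1-\delta_{ij}}.
\end{equation}
We have $\delta_{ij}=0$ if and only if $X_i=X_j$ almost surely. If $\chi_{ij}=0$ for all $i\ne j$, then $C$ is the independence copula $\Pi$. A \emph{chain} is a finite sequence of indices, and its \emph{links} are the pairs of consecutive members.

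As usual in the theory of extremal functions \cite{DE}, we define
\[
 \mathrm d\PP^i:=W_i\,\mathrm d\PP,\qquad Y_{ij}:=\log(W_j/W_i),\qquad F_{ij}(w):=\PP^i(Y_{ij}\le w),
\]
where $Y_{ij}=-\infty$ is allowed. For a bivariate EVC with Pickands function $A$,
\[
 F_{12}(w)=F_A\Big(\frac{e^w}{1+e^w}\Big),\qquad F_A(t):=A(t)+(1-t)D^+A(t),
\]
so $F_{12}$ is the function $F_A$ of \cite{FT} on the logit scale.

Log-concave functions may take the value $0$. Log-concavity of densities is preserved by convolution and by surjective linear maps. If a real random variable $D$ has a log-concave density $f$ and standard deviation $s$, then (see \cite[Section 5]{LV})
\begin{equation}\label{E.lc}
 \sup f\le1/s,\qquad \PP(|D-\E D|\ge ts)\le e^{1-t}\quad\text{for }t>0.
\end{equation}

\section{Dependence properties}\label{S.dep}

A function $h\ge0$ is \emph{MTP2} (\emph{TP2} for two variables) if $h(x)h(y)\le h(x\wedge y)h(x\vee y)$ for all $x,y$. Products of MTP2 functions are MTP2, and so are their integrals over some of the variables \cite{KR}. If $f$ is log-concave, then $f(y-x)$ is TP2.

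Let $I$ be a nonempty set of indices and $k\notin I$. We say that \emph{the kernel of $U_k$ given $U_I$ is TP2} if a version $K$ of it satisfies
\begin{equation}\label{E.MK}
 K(u,[0,v])\,K(u',[0,v'])\ge K(u,[0,v'])\,K(u',[0,v])
\end{equation}
for all $v\le v'$ and all $u\le u'$ in a set of full measure for the law of $U_I$. A copula is called
\begin{itemize}\itemsep=0mm
\item \emph{MK-TP2} if $d=2$ and the kernel of $U_2$ given $U_1$ is TP2;
\item \emph{triplewise MK-TP2} if the kernel of $U_k$ given $U_I$ is TP2 whenever $1\le|I|\le2$ and $k\notin I$;
\item \emph{d-MTP2} (\emph{d-TP2} if $d=2$) if it has an MTP2 density.
\end{itemize}
The last two properties pass to margins, and
\[
 \text{d-MTP2}\;\Longrightarrow\;\text{triplewise MK-TP2}.
\]
Indeed, if $c$ is the MTP2 density of $(U_I,U_k)$, then $(u,v)\mapsto\int c(u,s)1_{\{s\le v\}}\,\mathrm ds$ is MTP2. This gives \eqref{E.MK} wherever the density of $U_I$ is positive and finite. The property cMTP2 lies between the two notions by \cite[Corollary 2.4 and Theorem 2.5]{FW}.

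The definition of MK-TP2 in \cite{FT} allows no exceptional null set. The proof of Theorem \ref{T.MK} shows that this makes no difference for EVCs.

\section{Bivariate extreme value copulas}\label{S.biv}

In this section $d=2$, $F:=F_{12}$ and $Y:=Y_{12}$. We begin with the Markov kernel. Implication (b)$\Rightarrow$(a) below is essentially the sufficient condition of \cite[Section 5]{FT}. The point is that it is also necessary.

\begin{Theorem}\label{T.MK}
For a bivariate EVC $C$ the following are equivalent:
\begin{enumerate}\itemsep=0mm
\item[(a)] $C$ is MK-TP2.
\item[(b)] $F$ is log-concave on $\R$.
\end{enumerate}
\end{Theorem}

\begin{proof}
A version of $\PP(X_2\le y\mid X_1=x)$ is $\exp(e^{-x}-V(x,y))F(y-x)$. The exponential factor is TP2 because $V$ is submodular. So (b) gives \eqref{E.MK} without any exceptional set.

Conversely, fix $w\in\R$ and $h>0$. For almost every $x$, (a) applies to the points $x<x+h$ and the thresholds $x+w<x+w+h$. As $x\to\infty$ the exponential factors tend to $1$, and we obtain $F(w)^2\ge F(w-h)F(w+h)$. Since $F$ is monotone and right-continuous, it is log-concave.
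\end{proof}

Call a pair $(i,j)$ \emph{regular} if $F_{ij}$ and $F_{ji}$ are log-concave and $0<\chi_{ij}<1$. An EVC of any dimension is \emph{regular} if all pairs of distinct indices are.

\begin{Lemma}\label{L.pair}
Let $(1,2)$ be a regular pair.
\begin{enumerate}\itemsep=0mm
\item The events $\{W_1>0\}$ and $\{W_2>0\}$ agree almost surely. Hence $\mathrm d\PP^2=e^Y\mathrm d\PP^1$.
\item $F$ has a density $f$, which is positive and right-continuous on the open interval $J:=\{0<F<1\}$.
\item $f(w)\le\max\{1,e^{-w}\}/\delta_{12}$ almost everywhere.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $F(-\infty)>0$, then $\log F$ is concave and bounded, so $F\equiv1$ and $\chi_{12}=0$. Thus $\E[W_1;W_2=0]=F(-\infty)=0$, and symmetry gives 1.

A log-concave distribution function can jump only at the left end of its support. By 1., applied to $F_{12}$ and $F_{21}$, an atom of $Y$ would be both ends of the support of $Y$. Then $Y$ would be constant and $\chi_{12}=1$. So $F$ is continuous, and 2.\ follows from concavity of $\log F$, with $f$ the right derivative.

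For $0\le w\in J$ put $\kappa:=f(w)/F(w)$. Then $F(v)\le e^{\kappa(v-w)}$, so
\[
 \delta_{12}\le\E^1(1-e^{Y-w})^+=\int_{-\infty}^we^{v-w}F(v)\,\mathrm dv\le\frac1{1+\kappa}.
\]
Hence $f(w)\le1/\delta_{12}$. For $w<0$ use that $F_{21}$ has density $e^wf(w)$ at $-w$.
\end{proof}

\begin{Theorem}\label{T.d}
For a bivariate EVC $C\ne\Pi$ the following are equivalent:
\begin{enumerate}\itemsep=0mm
\item[(a)] $C$ is d-TP2.
\item[(b)] $F$ is the distribution function of a log-concave probability density $f$ on $\R$ with $\int e^wf(w)\,\mathrm dw=1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Under (a) the pair is regular by Theorem \ref{T.MK}. So under either assumption $F$ has a probability density $f$ with $\int e^wf=1$. Differentiation shows that $X$ has density $g=e^{-V}(m+ab)$, where
\[
 m(x,y)=e^{-x}f(y-x),\quad a=-\partial_xV=\int_{-\infty}^ym(x,t)\,\mathrm dt,\quad b=-\partial_yV=\int_{-\infty}^xm(s,y)\,\mathrm ds.
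\]
Assume (a). Since $e^tg(x+t,y+t)\to m(x,y)$ as $t\to\infty$, the function $f(y-x)$ satisfies the TP2 inequality on almost every rectangle. Right-continuity gives $f(w)^2\ge f(w-h)f(w+h)$ whenever $w\pm h\in J$. So $f$ is log-concave.

Assume (b), and first let $f$ be smooth and positive. As $m$ is TP2, the ratio $a/m$ is non-increasing in $x$ and $b/m$ is non-increasing in $y$. Thus
\[
 \alpha:=\partial_x\log(m/a)\ge0,\qquad \beta:=\partial_y\log(m/b)\ge0.
\]
For positive smooth functions $P,Q$ and $\pi:=P/(P+Q)$ one has
\begin{align}\label{E.sum}
 \partial_x\partial_y\log(P+Q)={}&\pi\,\partial_x\partial_y\log P+(1-\pi)\,\partial_x\partial_y\log Q\notag\\
 &+\pi(1-\pi)\,\partial_x\log(P/Q)\,\partial_y\log(P/Q).
\end{align}
Take $P=m$ and $Q=ab$. Then $\partial_x\partial_y\log Q=\alpha m/a+\beta m/b$, and the two derivatives of $\log(P/Q)$ are $\alpha-m/b$ and $\beta-m/a$. Therefore
\[
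 \partial_x\partial_y\log g=m+\pi\,\partial_x\partial_y\log m+(1-\pi)^2\Big(\frac{\alpha m}a+\frac{\beta m}b\Big)+\pi(1-\pi)\Big(\alpha\beta+\frac{m^2}{ab}\Big)\ge0.
\]
In general, convolve $f$ with the normal law of mean $-s/2$ and variance $s$. This preserves (b). As $s\downarrow0$, the smoothed densities converge everywhere to the average of the one-sided limits of $f$. The corresponding TP2 functions $g$ then converge everywhere to a density of $X$.
\end{proof}

Log-concavity of $f$ is also the condition for bivariate EMTP2 \cite[Section 3]{REZ}.

\begin{Example}
For the bivariate H\"usler--Reiss copula $f$ is a normal density. For the Galambos copula with parameter $\kappa>0$ it is $(1+\kappa)e^{\kappa w}(1+e^{\kappa w})^{-2-1/\kappa}$. Both are log-concave, so both copulas are d-TP2.
\end{Example}

\section{Multivariate extreme value copulas}\label{S.multi}

We first express the kernel property of a regular trivariate EVC in terms of $W$. Keep the notation $Y,F,f,J$ for the pair $(1,2)$, and fix a version
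\[
 \rho(w,z):=\PP^1(Y_{13}\le z\mid Y=w).
\]
For $p=(x,y)$ and $z\in(-\infty,\infty]$, the functions $a:=-\partial_xV$, $b:=-\partial_yV$ and $m:=\partial_ya$ are given by
\begin{align}\label{E.abm}
 a(p,z)&=e^{-x}\,\E^1[\rho(Y,z-x);\,Y\le y-x],\notag\\
 b(p,z)&=e^{-y}\,\E^1[e^Y\rho(Y,z-y+Y);\,Y\ge y-x],\\
 m(p,z)&=e^{-x}f(y-x)\,\rho(y-x,z-x).\notag
\end{align}
Put $g_\theta:=e^{-\theta V}(m+\theta ab)$ for $\theta\ge0$.

\begin{Lemma}\label{L.triple}
Let $C$ be a regular, triplewise MK-TP2 EVC of dimension three. There is a set $J_0\subseteq J$ of full Lebesgue measure in $J$ such that
\begin{equation}\label{E.g}
 g_\theta(p,z)\,g_\theta(p',z')\ge g_\theta(p,z')\,g_\theta(p',z)
\end{equation}
for all $\theta\ge0$, all $z\le z'\le\infty$ and all $p\le p'$ with $y-x,\,y'-x'\in J_0$. Moreover, for $w\le w'$ in $J_0$:
\begin{enumerate}\itemsep=0mm
\item $\rho(w',z)\le\rho(w,z)\le\rho(w',z+w'-w)$;
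\item $\rho(w,\cdot)$ is log-concave;
\item $\rho(w,w+s)\,\rho(w',w'+s')\le\rho(w,w+s')\,\rho(w',w'+s)$ for $s\le s'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The ratio $g_1(p,z)/g_1(p,\infty)$ is a version of $\PP(X_3\le z\mid(X_1,X_2)=p)$, and the density $g_1(p,\infty)$ is positive on the strip $\{y-x\in J\}$. So \eqref{E.g} holds with $\theta=1$ for $p\le p'$ in a set containing almost every point of the strip. By Fubini's theorem there is a set $J_0$ of full measure such that this set contains almost all of each line $y-x=w\in J_0$. Now
\[
 g_1(p+t\one,z+t)=\theta\,g_\theta(p,z)\quad\text{for }\theta=e^{-t}.
\]
This gives \eqref{E.g} for almost all $\theta$, and by continuity for all $\theta\ge0$.

Take $\theta=0$. The choice $p=(0,w)$, $p'=(0,w')$, $z'=\infty$ gives the first inequality in 1. The choice $p=(-w',0)$, $p'=(-w,0)$ gives 3., and $s'=\infty$ then gives the second inequality in 1. Finally, $p=(0,w)$, $p'=(h,w+h)$ gives midpoint log-concavity and hence 2.
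\end{proof}

The next lemma is the key to both main results. It shows that a remote third coordinate restricts the law of a pair far beyond log-concavity. The idea is to view $X$ as the maximum of a Poisson process. Conditioning on $X_3\le z$ removes points, and if coordinate $3$ is remote it does so with almost constant probability. The law of the pair must then be monotone in the Poisson intensity in the likelihood ratio order.

\begin{Lemma}\label{L.remote}
Consider a sequence of regular, triplewise MK-TP2 trivariate EVCs, and numbers $\sigma_n>0$ with either $\sigma_n\to\sigma:=0$ or $\sigma_n\equiv\sigma:=1$. Suppose that
\begin{enumerate}\itemsep=0mm
\item[(i)] $F^{(n)}_{12}(\sigma_nw)\to\Phi(w)$ for all $w$, where $\Phi$ is a continuous distribution function on $\R$ with $\int e^{\sigma w}\,\mathrm d\Phi(w)=1$;
\item[(ii)] there are $z_n$ such that $F^{(n)}_{13}(z_n+c\sigma_n)\to1/2$ for every $c\in\R$.
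\end{enumerate}
If $\sigma=0$, then for some $k>0$ the function $e^{ks}\Phi(-s)$ has a finite positive limit as $s\to\infty$. If $\sigma=1$, then $\lim\chi^{(n)}_{12}\ge2-\sqrt2$.
\end{Lemma}

\begin{proof}
We mostly omit the index $n$. Lemma \ref{L.triple} gives $\rho(w,z)\le\rho(w',z+|w-w'|)$ for all $w,w'\in J_0$. Let $w\in J_0$ with $|w|\le c\sigma_n$, and put $\eta:=\PP^1(|Y|>L\sigma_n)$. Integration over $w'$ yields
\[
 F_{13}(z-(c+L)\sigma_n)-\eta\le\rho(w,z)\le F_{13}(z+(c+L)\sigma_n)+\eta.
\]
Let $n\to\infty$ and then $L\to\infty$. It follows that $\rho(w,z_n+\zeta)\to1/2$, uniformly over $w\in J_0$ and $\zeta$ with $|w|,|\zeta|\le c\sigma_n$.

The limit $\Phi$ is log-concave and has a density $\varphi$. For $p=(x,y)$ put
\[
 a_0:=e^{-\sigma x}\Phi(y-x),\quad b_0:=e^{-\sigma y}\int_{y-x}^\infty e^{\sigma w}\,\mathrm d\Phi(w),\quad m_0:=e^{-\sigma x}\varphi(y-x).
\]
The variables $e^Y$ converge in law and their means converge to the mean of the limit, so they are uniformly integrable. Let $r=1$ if $z=\infty$ and $r=1/2$ if $z=z_n$. Then \eqref{E.abm} gives
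\[
 a(\sigma_np,z)\to ra_0(p),\qquad b(\sigma_np,z)\to rb_0(p),\qquad \sigma_nm(\sigma_np,z)\to rm_0(p).
\]
The first two limits hold for all $p$, boundedly on compact sets. For the third we use that derivatives of concave functions converge wherever the limit is differentiable. It holds if $y-x$ lies in the set $J_1$ of differentiability points $w\in\{0<\Phi<1\}$ with $\sigma_nw\in J_0^{(n)}$ for all large $n$. This set has full measure in $\{0<\Phi<1\}$.

Let $p\le p'$ have coordinate differences in $J_1$. Put $q:=a_0b_0/m_0$ and $I:=\int_p^{p'}(a_0\,\mathrm dx+b_0\,\mathrm dy)$, integrated along the segment. With $\theta=\tau/\sigma_n$ we obtain
\[
 \frac{g_\theta(\sigma_np,z)}{g_\theta(\sigma_np',z)}\to\frac{m_0(p)}{m_0(p')}\,e^{G(r\tau)},\qquad G(\tau):=-\tau I+\log\frac{1+\tau q(p)}{1+\tau q(p')}.
\]
By \eqref{E.g}, $G(\tau/2)\ge G(\tau)$ for all $\tau>0$. Hence $G'(0)\le0$, that is,
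\begin{equation}\label{E.q}
 q(p)-q(p')\le I.
\end{equation}

\emph{Case $\sigma=0$.} Put $\kappa:=\varphi/\Phi$, which is non-increasing. Then $q(-w,0)=(1-\Phi(w))/\kappa(w)$, and \eqref{E.q} says that
\[
 D(w):=\frac{1-\Phi(w)}{\kappa(w)}-\int_{-\infty}^w\Phi(v)\,\mathrm dv
\]
is non-increasing on $J_1$. By log-concavity the integral is at most $\Phi(w)/\kappa(w)$, so $(1-2\Phi)/\kappa\le D\le1/\kappa$. Consequently
\[
 \kappa(w)\ge(1-2\Phi(w))\,\kappa(w')\quad\text{for }w'<w\text{ in }J_1.
\]
Choosing $w$ with $\Phi(w)<1/2$ shows that $\kappa$ is bounded. Thus the continuous function $\Phi$ never vanishes, and $k:=\kappa(-\infty)\in(0,\infty)$. Letting $w'\to-\infty$ gives $0\le k-\kappa\le2k\Phi$ almost everywhere. This is integrable at $-\infty$, so $\log\Phi(w)-kw$ has a finite limit there.

\emph{Case $\sigma=1$.} Put $V_0(x,y):=\int\max\{e^{-x},e^{w-y}\}\,\mathrm d\Phi(w)$, so that $I=V_0(p)-V_0(p')$. Taking $p'=p+t\one$ and $t\to\infty$ in \eqref{E.q} gives $a_0b_0\le m_0V_0$. This also holds where $\Phi(y-x)\in\{0,1\}$, since $a_0b_0=0$ there. Thus $\partial_x\partial_yV_0^2=2(a_0b_0-m_0V_0)\le0$ almost everywhere. Integration over $(0,\infty)^2$ gives $V_0(0,0)^2\le2$. Since $V_0(0,0)=2-\lim\chi_{12}^{(n)}$, the claim follows.
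\end{proof}

By the first case, a pair that is much closer together than to some third coordinate has an almost exactly exponential tail. Lemma \ref{L.chain} shows that such a pair cannot be joined by a chain of much smaller steps. Together they give the first main result.

\begin{Theorem}\label{T.ultra}
There is a universal constant $c_*$ such that \eqref{E.ultra} holds for every chain in every triplewise MK-TP2 EVC, and in particular in every d-MTP2 EVC, of any dimension. Equivalently, there is a pseudometric $\delta^*$ with
\[
 \delta^*_{ik}\le\max\{\delta^*_{ij},\delta^*_{jk}\}\quad\text{and}\quad\delta^*_{ij}\le1-\chi_{ij}\le c_*\delta^*_{ij}\quad\text{for all }i,j,k.
\]
\end{Theorem}

\begin{proof}
For the equivalence, let $\delta^*_{ij}$ be the minimum over chains from $i$ to $j$ of the largest $\delta$-length of a link.

Suppose that no constant works. Then there are copulas and chains whose largest link $\varepsilon_n$ and end-to-end distance $\Delta_n\in(0,1]$ satisfy $\varepsilon_n/\Delta_n\to0$. After deleting loops, the members of each chain have positive mutual distances. For large $n$ all links are regular by Theorem \ref{T.MK}. By Lemma \ref{L.pair} all $W_j$ in the chain then have the same zero set, so the margin formed by the chain is regular.

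Label the starting point $1$. Stop the chain at its first member at distance at least $\min\{\Delta_n,\sqrt{\varepsilon_n}\}$ from $1$, label this member $3$, and redefine $\Delta_n:=\delta_{13}$. Then $\Delta_n\to0$, and still $\varepsilon_n/\Delta_n\to0$. Label by $2$ the first member at distance at least $\sqrt{\varepsilon_n\Delta_n}$ from $1$, and put $\sigma_n:=\delta_{12}$. Then
\[
 \varepsilon_n/\sigma_n\to0,\qquad\sigma_n/\Delta_n\to0.
\]
Every member $j$ between $1$ and $2$ satisfies $\E^1|e^{Y_{1j}}-1|=2\delta_{1j}\le2\sigma_n$. Markov's inequality and $1-e^{-x}\ge x/(1+x)$ give
\begin{equation}\label{E.tight}
 \PP^1(|Y_{1j}|>s\sigma_n)\le2/s+2\sigma_n.
\end{equation}
For a link $(j,j')$ in this part of the chain, $\E^1|e^{Y_{1j}}-e^{Y_{1j'}}|\le2\varepsilon_n$. Treating the event $Y_{1j}<-1$ by \eqref{E.tight}, we get
\begin{equation}\label{E.link}
 \PP^1(|Y_{1j}-Y_{1j'}|>\sigma_n)\le4\sigma_n+\frac{2e\,\varepsilon_n}{1-e^{-\sigma_n}}\to0.
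\end{equation}

By \eqref{E.tight} and Lemma \ref{L.pair}(3), a subsequence of $F_{12}(\sigma_n\,\cdot)$ converges to a Lipschitz distribution function $\Phi$. The median $z_n$ of $F_{13}$ tends to $0$ because $\Delta_n\to0$. Near $0$ the density of $F_{13}$ is at most $2/\Delta_n$, so $F_{13}(z_n+c\sigma_n)\to1/2$ for every $c$. Lemma \ref{L.remote} now provides $k>0$ and $M\ge1$ with
\[
 2M^{-1}e^{-ks}\le\Phi(-s)\le\tfrac12Me^{-ks}\quad\text{for all }s\ge0.
\]
The convergence to $\Phi$ is uniform. In view of \eqref{E.tight} and \eqref{E.link}, for large $n$ the chain from $1$ to $2$ has all three properties listed in Lemma \ref{L.chain}. That lemma says this is impossible.
\end{proof}

We turn to chains whose links need not be strong. In a regular d-MTP2 EVC, each $F_{ij}$ with $i\ne j$ has a log-concave density by Theorem \ref{T.d}. Let $v_{ij}$ be its variance, and put $v_{ii}:=0$.

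\begin{Lemma}\label{L.var}
For every $\varepsilon>0$ there is $v<\infty$ with the following property. If all indices of a regular d-MTP2 EVC lie on a chain whose links satisfy $\chi\ge\varepsilon$, then $v_{ij}\le v$ for all $i,j$.
\end{Lemma}

\begin{proof}
Assume $\varepsilon\le0.1$. The measure $\min\{W_i,W_j\}\,\mathrm d\PP$ has mass $\chi_{ij}$, is dominated by $\PP^i$ and by $\PP^j$, and gives mass at most $2e^{-L}$ to $\{|Y_{ij}|>L\}$. This has two consequences. First,
\begin{equation}\label{E.near}
 \chi_{ij}\ge\varepsilon\;\Longrightarrow\;\PP^i\big(|Y_{ij}|\le\log(4/\varepsilon)\big)\ge\varepsilon/2,
\end{equation}
and then \eqref{E.lc} bounds $v_{ij}$ in terms of $\varepsilon$. Second, let $\chi_{ij}\ge1/2$ and write $Y_{ik}=Y_{ij}+Y_{jk}$. By Chebyshev's inequality under $\PP^j$, the variable $Y_{ik}$ lies in an interval of length $6+8\sqrt{v_{jk}}$ with $\PP^i$-probability at least $\frac12-\frac1{16}-2e^{-3}>\frac14$. So by \eqref{E.lc},
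\begin{equation}\label{E.inherit}
 \chi_{ij}\ge1/2\;\Longrightarrow\;\sqrt{v_{ik}}\le24+32\sqrt{v_{jk}}.
\end{equation}

Next we claim that there is $v_0=v_0(\varepsilon)$ such that
\begin{equation}\label{E.gap}
 \chi_{ij}\ge\varepsilon\ \text{ and }\ v_{ik}>v_0\;\Longrightarrow\;\chi_{ij}>0.55.
\end{equation}
By the first consequence only distinct indices need to be considered. If the claim fails, there is a sequence of triples with $\chi_{12}\in[\varepsilon,0.55]$ and $v_{13}\to\infty$. Along a subsequence the Pickands functions of $(1,2)$ converge uniformly. By convexity, $F_{12}$ and $F_{21}$ converge at the continuity points of their limits. The limiting pair is therefore regular, and Lemma \ref{L.pair} gives condition (i) of Lemma \ref{L.remote} with $\sigma=1$. Condition (ii) holds at the median by \eqref{E.lc}. Hence $\lim\chi_{12}\ge2-\sqrt2>0.55$, a contradiction.

Now suppose that $\sqrt{v_{ik}}>24+32\sqrt{v_0}$, and let $S:=\{j:\chi_{ij}>0.55\}$. By \eqref{E.inherit}, $v_{jk}>v_0$ for all $j\in S$. In particular $k\notin S$, while $i\in S$. Let $j\in S$ and $\chi_{jj'}\ge\varepsilon$. Then \eqref{E.gap} gives $\chi_{jj'}>0.55$, so $\chi_{ij'}>0.1$ by the triangle inequality for $\delta$. Another application of \eqref{E.gap} gives $j'\in S$. Thus $S$ contains the whole chain, contradicting $k\notin S$.
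\end{proof}

\begin{Theorem}\label{T.weak}
For every $\varepsilon>0$ there is $\eta>0$ such that every chain $i_0,\dots,i_N$ in every d-MTP2 EVC, of any dimension, satisfies
\[
 \min_{1\le l\le N}\chi_{i_{l-1}i_l}\ge\varepsilon\;\Longrightarrow\;\chi_{i_0i_N}\ge\eta.
\]
\end{Theorem}

\begin{proof}
Absolute continuity excludes $\delta_{ij}=0$ for $i\ne j$. As before, the margin formed by the chain is therefore regular. Lemma \ref{L.var} bounds all its variances $v_{ij}$, and Lemma \ref{L.entropy} completes the proof.
\end{proof}

In the following, a max-stable process is a process with standard Gumbel margins whose finite-dimensional copulas are EVCs.

\begin{Corollary}\label{C.process}\leavevmode
\begin{enumerate}\itemsep=0mm
\item Let $(X_t)_{t\in T}$ be a max-stable process on a connected topological space that is continuous in probability. If its copulas are triplewise MK-TP2, then $X_s=X_t$ almost surely for all $s,t$. In particular they cannot all be d-MTP2 if $T$ has more than one point.
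\item A stationary ergodic max-stable sequence $(X_n)_{n\in\mathbb Z}$ whose copulas are d-MTP2 is i.i.d.
\end{enumerate}
\end{Corollary}

\begin{proof}
1. By \eqref{E.diag}, $\delta$ is continuous. For $\varepsilon>0$, the points reachable from $s$ by chains with links shorter than $\varepsilon$ form an open and closed set, which is therefore $T$. So $\delta_{st}\le c_*\varepsilon$ for every $\varepsilon>0$.

2. Suppose that $\chi_{0h}>0$ for some $h\ge1$. Theorem \ref{T.weak} gives $\inf_n\chi_{0,nh}>0$. By \eqref{E.diag}, the indicators of $\{X_0\le0\}$ and $\{X_n\le0\}$ have covariance $e^{-2}(e^{\chi_{0n}}-1)\ge0$. The Ces\`aro means of these covariances do not tend to $0$, which contradicts ergodicity.
\end{proof}

\begin{Remark}
Two natural weakenings of the hypothesis in Theorem \ref{T.ultra} fail. The Brown--Resnick process generated by Brownian motion is continuous. Its bivariate copulas are H\"usler--Reiss and hence d-TP2, and its exceedance distributions are tree models and hence EMTP2 \cite{REZ}. So neither property suffices, even jointly.

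It also does not suffice to condition in one direction. Consider the stationary max-stable Markov process with $X_t=\max\{X_s-(t-s),\,\zeta_{s,t}\}$ for $s<t$, where the shifted Gumbel variable $\zeta_{s,t}$ is independent of the past. It is continuous in probability, and $F_{st}=1_{[s-t,\infty)}$ is log-concave. By Theorem \ref{T.MK} and the Markov property, every kernel of one coordinate given earlier ones is TP2.
\end{Remark}

\section{Families of extreme value copulas}\label{S.fam}

For smooth models it is enough to test \eqref{E.g} on the diagonal. Write $\hat a(v):=a((0,0),-v)$ and $k_a:=-(\log\hat a)'\ge0$, and likewise for $b$ and $m$. Put $\omega:=k_a+k_b-k_m$.

\begin{Lemma}\label{L.diag}
In the setting of Lemma \ref{L.triple}, let $a,b,m$ be positive and smooth. Then for all $\pi\in(0,1)$,
\begin{equation}\label{E.test}
 \pi(1-\pi)\,\omega(1+\omega)\le\frac{1-\pi}\pi\Big(k_a\frac{\hat m}{\hat b}+k_b\frac{\hat m}{\hat a}\Big)+\pi k_m'+(1-\pi)(k_a'+k_b').
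\end{equation}
Suppose in addition that $V=e^{-z}+e^{\kappa z}L(x,y,e^{\gamma z})$ with $\kappa,\gamma>0$, where $L$ is analytic near the origin and symmetric in $(x,y)$, and $L_x,L_{xy}$ do not vanish at the origin. Then
\begin{equation}\label{E.test2}
 1+\kappa\le2\,L_{xy}(0)/L_x(0).
\end{equation}
\end{Lemma}

\begin{proof}
By continuity \eqref{E.g} holds everywhere, so $\partial_s\partial_z\log g_\theta((s,s),z)\ge0$. We have $a((s,s),z)=e^{-s}\hat a(s-z)$, and similarly for $b$ and $m$. At $s=0$ the factor $e^{-\theta V}$ contributes $\theta(k_a\hat a+k_b\hat b)$. Apply \eqref{E.sum} to $m+\theta ab$, noting that $\log(m/(ab))$ has derivatives $1+\omega$ in $s$ and $-\omega$ in $z$. The choice $\theta=(1-\pi)\hat m/(\pi\hat a\hat b)$ gives \eqref{E.test}.

Under the additional assumption, as $v\to\infty$, the functions $k_a,k_b,k_m$ tend to $\kappa$ and their derivatives tend to $0$. Both $\hat m/\hat a$ and $\hat m/\hat b$ tend to $L_{xy}(0)/L_x(0)$. Divide the limit of \eqref{E.test} by $(1-\pi)\kappa$ and let $\pi\to1$.
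\end{proof}

A H\"usler--Reiss copula is given by $W_i=\exp(G_i-\frac12\operatorname{Var}G_i)$ for a centred Gaussian vector $G$. We call it nontrivial if $\Gamma_{ij}:=\operatorname{Var}(G_i-G_j)\in(0,\infty)$ for $i\ne j$. The (nontrivial) Galambos copula with parameter $\kappa\in(0,\infty)$ is given by
\[
 V(x)=\sum_{I\ne\emptyset}(-1)^{|I|-1}\Big(\sum_{i\in I}e^{\kappa x_i}\Big)^{-1/\kappa},
\]
which corresponds to independent Weibull variables $W_i$.

\begin{Theorem}\label{T.never}
In dimension $d\ge3$, no nontrivial H\"usler--Reiss or Galambos copula is triplewise MK-TP2. In particular, none is d-MTP2.
\end{Theorem}

\begin{proof}
It suffices to take $d=3$. The Galambos function $V$ has the form required in Lemma \ref{L.diag}, with $\gamma=\kappa$ and
\[
 \kappa L(x,y,0)=e^{-(1+\kappa)x}+e^{-(1+\kappa)y}-(e^{\kappa x}+e^{\kappa y})^{-1-1/\kappa}.
\]
Here $2L_{xy}(0)/L_x(0)=(1+2\kappa)/(2^{2+1/\kappa}-1)<1+\kappa$, which violates \eqref{E.test2}.

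Suppose that a H\"usler--Reiss copula is triplewise MK-TP2. Label it so that $\Gamma:=\Gamma_{12}$ is the smallest of the three entries. The law $\rho(w,\cdot)$ is normal with mean $\mu+\beta w$ and variance $h^2\ge0$, where
\[
 \Gamma_{13}=h^2+\beta^2\Gamma,\qquad\Gamma_{23}=h^2+(1-\beta)^2\Gamma.
\]
Lemma \ref{L.triple}(1) forces $\beta\in[0,1]$. Minimality of $\Gamma$ then gives $h^2\ge3\Gamma/4>\beta(1-\beta)\Gamma$, and hence
\[
 c:=\Gamma_{13}^{-1}+\Gamma_{23}^{-1}-h^{-2}>0.
\]
By \eqref{E.abm}, $\log\hat m(v)\sim-v^2/(2h^2)$, $\hat a(v)\le F_{13}(-v)$ and $\hat b(v)\le F_{23}(-v)$. Therefore $\int_0^v\omega\ge(c/2+o(1))v^2$. By the Cauchy--Schwarz inequality, $\int_0^v\omega^2\ge(c^2/4+o(1))v^3$.

On the other hand, \eqref{E.abm} and Lemma \ref{L.triple}(1) show that $\hat m/\hat a$ and $\hat m/\hat b$ are bounded. So $k:=k_a+k_b+k_m$ satisfies $\int_0^vk=O(v^2)$, and $k(v)=O(v)$ along a sequence $v\to\infty$. With $\pi=1/2$, inequality \eqref{E.test} gives $\omega^2\le O(k)+2k'$. Thus $\int_0^v\omega^2=O(v^2)$ along this sequence, a contradiction.
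\end{proof}

Next consider a rooted tree with leaves $1,\dots,d$ in which every inner node $s$ has at least two children and carries a parameter $\alpha_s\ge1$. The parameters increase strictly away from the root; adjacent nodes with equal parameters could be merged. Put $V_i:=e^{-x_i}$ at the leaves and $V_s:=(\sum_tV_t^{\alpha_s})^{1/\alpha_s}$, summing over the children $t$ of $s$. The function at the root defines the \emph{nested Gumbel copula} \cite{Tawn}.

We use a theorem of Simon \cite{Simon}: if $\Sigma$ is positive stable with $\E e^{-\lambda\Sigma}=e^{-\lambda^\gamma}$ and $0<\gamma\le1/2$, then $\log\Sigma$ has a log-concave density.

\begin{Theorem}\label{T.nested}
For a nested Gumbel copula $C$ the following are equivalent:
\begin{enumerate}\itemsep=0mm
\item[(a)] $C$ is d-MTP2.
\item[(b)] $C$ is triplewise MK-TP2.
\item[(c)] $\alpha_t\ge2\alpha_s$ whenever the inner node $t$ is a child of $s$ and $\alpha_s>1$.
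\end{enumerate}
\end{Theorem}

\begin{proof}
We know that (a) implies (b). Assume (b) and let $s,t$ be as in (c). Choose leaves $1,2$ below different children of $t$, and a leaf $3$ below another child of $s$. Their margin is
\[
 V=\big(e^{-\alpha_sz}+Q\big)^{1/\alpha_s},\qquad Q:=(e^{-\alpha_tx}+e^{-\alpha_ty})^{\alpha_s/\alpha_t}.
\]
Lemma \ref{L.diag} applies with $\kappa=\alpha_s-1$, $\gamma=\alpha_s$ and $L(x,y,0)=Q/\alpha_s$. Inequality \eqref{E.test2} reads $\alpha_s\le\alpha_t-\alpha_s$, which is (c).

Assume (c). If the root parameter is $1$, then $C$ is a product over the subtrees, so we may assume that it exceeds $1$. We use the stable mixture representation \cite{Tawn}. For each inner node $t$ with parent $s$ put
\[
 \eta_t:=\eta_s+\alpha_t^{-1}\log\Sigma_t,
\]
with independent stable variables $\Sigma_t$ of index $\alpha_s/\alpha_t$. For the root, read $\eta_s=0$ and $\alpha_s=1$. For a leaf $i$ with parent $s$ put $X_i:=\eta_s+G_i/\alpha_s$, with independent standard Gumbel variables $G_i$. By induction, the leaves below $t$ have conditional distribution function $\exp(-e^{\alpha_t\eta_t}V_t^{\alpha_t})$ given $\eta_t$. So $X$ has copula $C$. By (c) and Simon's theorem, the increment along each edge has a log-concave density. The joint density of $(\eta,X)$ is thus a function of the root variable times a product of TP2 factors. Integrating out $\eta$ gives (a).
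\end{proof}

This yields the converse to Theorem \ref{T.ultra}.

\begin{Corollary}\label{C.converse}
For every ultrametric $D\le1$ on $\{1,\dots,d\}$ there is a d-MTP2 EVC with $D_{ij}/3\le1-\chi_{ij}\le D_{ij}$ for all $i,j$.
\end{Corollary}

\begin{proof}
Let $\alpha_{ij}$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $1/D_{ij}$, and let $\alpha_{ii}:=\infty$. The relations $\alpha_{ij}\ge2^l$ are nested equivalence relations. They define a nested Gumbel copula satisfying (c), in which the last common ancestor of $i\ne j$ has parameter $\alpha_{ij}$. Then $\delta_{ij}=2^{1/\alpha_{ij}}-1$ lies between $(\log2)/\alpha_{ij}\ge D_{ij}/3$ and $1/\alpha_{ij}\le D_{ij}$.
\end{proof}

We close with exchangeable sequences. By a theorem of Mai \cite[Theorem 2.2]{Mai}, an infinite exchangeable max-stable sequence has
\[
 V(x)=\beta\sum_ie^{-x_i}+(1-\beta)\,\E\max_iW_ie^{-x_i},
\]
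where $\beta\in[0,1]$ and the $W_i$ are conditionally i.i.d.\ given a random distribution function $G$ on $[0,\infty)$ with mean $1$.

\begin{Theorem}\label{T.exch}
For an infinite exchangeable max-stable sequence the following are equivalent:
\begin{enumerate}\itemsep=0mm
\item[(a)] All its copulas are d-MTP2.
\item[(b)] Its copulas are the Gumbel copulas with a common parameter $\alpha\in[1,\infty)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Implication (b)$\Rightarrow$(a) is known \cite{MS}. Assume (a). If $\beta=1$, we have independence. Otherwise all pairs are regular, and Lemma \ref{L.pair} shows that $\beta=0$ and that $G$ is almost surely continuous with $G(0)=0$. So $h(x):=-\log G(e^x)$ decreases continuously from $\infty$ to $0$, with values in $[0,\infty]$. Let $\mu$ be its law, let $(r_l,h_l)$ be a Poisson process of intensity $e^{-r}\mathrm dr\otimes\mu$, and put $H(x):=\sum_lh_l(x-r_l)$. The Laplace functional gives $\PP(X\le x)=\E\prod_ie^{-H(x_i)}$.

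Fix $u>0$, and let $\xi_i\in\{1,2,3\}$ record whether $X_i$ lies in $(-\infty,0]$, $(0,u]$ or $(u,\infty)$. The probability function of $(\xi_0,\dots,\xi_n)$ is MTP2, being an integral of the density against TP2 indicator kernels. Hence
\[
 \frac{\PP(\xi_0\le1\mid\xi_1,\dots,\xi_n)}{\PP(\xi_0\le2\mid\xi_1,\dots,\xi_n)}
\]
is non-increasing in $(\xi_1,\dots,\xi_n)$ where it is defined. By martingale convergence it tends to $e^{H(u)-H(0)}$ on $\{H(0)<\infty\}$. Take an independent copy $H'$ of $H$, and generate the sequences $\xi$ and $\xi'$ by inversion from the same uniform variables. If $H(0)\le H'(0)<\infty$ and $H(u)\le H'(u)$, then $\xi\le\xi'$, and so almost surely
\[
 H'(0)-H(0)\ge H'(u)-H(u).
\]
Let $S$ be the support of the law of $(H(0),H(u))$ restricted to $[0,\infty)^2$. It is nonempty because $\E e^{-H(0)}>0$. We have shown that $S-S$ avoids the open cone $\{0<s_1<s_2\}$.

Let $\nu$ be the intensity of the finite points $(h_l(-r_l),h_l(u-r_l))$. By Mecke's formula, $S$ is closed under adding any point of the support of $\nu$. If this support contained two linearly independent vectors, then $S-S$ would contain the lattice they generate, and a lattice of rank two meets every nonempty open cone. So the support lies on a line through the origin.

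By continuity there are thus constants $c(u)$ such that, for $\mu$-almost all $h$, we have $h(x+u)=c(u)h(x)$ for all rational $u>0$ and all $x$ with $h(x)<\infty$. As $h$ takes finite positive values, $c(u)>0$ for small $u$. So $h$ cannot reach $\infty$ or $0$ at a finite point. It follows that $h(x)=h(0)e^{-\alpha x}$ with a nonrandom $\alpha>0$, and hence $H(x)=H(0)e^{-\alpha x}$. The Gumbel margin gives $\E e^{-\lambda H(0)}=\exp(-\lambda^{1/\alpha})$. Therefore $V=(\sum_ie^{-\alpha x_i})^{1/\alpha}$, and $\alpha\ge1$ because $\delta_{12}\le1$.
\end{proof}

\section{Supplementary material}\label{S.supp}

It remains to prove the two lemmas used in Theorems \ref{T.ultra} and \ref{T.weak}. The first shows that an exact exponential tail cannot be built up in small steps.

\begin{Lemma}\label{L.chain}
For $k>0$ and $M\ge1$ there are $S,\eta>0$ with the following property. In a regular, triplewise MK-TP2 EVC there is no chain from $1$ to $2$ and no $\sigma>0$ for which the variables $Z_j:=-Y_{1j}/\sigma$ satisfy
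\begin{enumerate}\itemsep=0mm
\item[(i)] $M^{-1}e^{-ks}\le\PP^1(Z_2\ge s)\le Me^{-ks}$ for $0\le s\le2S$;
\item[(ii)] $\PP^1(|Z_j|>s)\le2/s+\eta$ for all $s>0$ and all members $j$;
\item[(iii)] $\PP^1(|Z_j-Z_{j'}|>1)\le\eta$ for all links $(j,j')$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $t$ be a large integer, $S:=t^3$ and $\eta:=t^{-2}e^{-2kt}/(2M)$. The symbols $O$ and $o$ refer to $t\to\infty$ and depend only on $k$ and $M$. Suppose that such a chain exists, and write $P:=\PP^1$ and $Z:=Z_2$.

\emph{Choice of an intermediate coordinate.} The probability $P(Z_j\ge t\mid Z\ge2t)$ is $0$ for $j=1$ and $1$ for $j=2$. Let $j$ be the last member for which it is at most $t^{-2}$, and put $B:=Z_j$. By (i) and (iii),
\begin{equation}\label{E.choice}
 P(B\ge t\mid Z\ge2t)\le t^{-2},\qquad P(B\ge t-1\mid Z\ge2t)\ge t^{-2}/2.
\end{equation}
In particular $j\notin\{1,2\}$. Define
\[
 R(u,s):=P(Z\ge s\mid B=u),\qquad H(s,u):=P(B\ge u\mid Z=s).
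\]
Apply Lemma \ref{L.triple} to the triples $(1,j,2)$ and $(1,2,j)$. First arguments of $R$ and $H$ are always taken in the resulting sets of full measure. Then $R(u,\cdot)$ is log-concave, and for $u\le u'$ and $v'\le v$,
\begin{gather}
 R(u',s+u'-u)\le R(u,s)\le R(u',s),\label{E.R1}\\
 R(u',u'+v)\,R(u,u+v')\le R(u',u'+v')\,R(u,u+v).\label{E.R3}
\end{gather}
The same statements hold for $H$.

\emph{Step 1.} We show that
\begin{equation}\label{E.s1}
 P(B\ge u,\,Z\ge u-40)=O(t^{-2}e^{-ku})\quad\text{for }t\le u\le S.
\end{equation}
By \eqref{E.choice} and \eqref{E.R1}, $H(s,t)\le t^{-2}$ for $s\le2t$. By (i) there is a permitted first argument $s_0\in[2t-1,2t]$. For $2t<s\le u+t-1$ we then have
\[
 H(s,u)\le H(s_0,u-s+s_0)\le H(s_0,t).
\]
So $H(s,u)\le t^{-2}$ for all $s\le u+t-1$. The probability in \eqref{E.s1} is therefore at most $t^{-2}P(Z\ge u-40)+P(Z\ge u+t-1)$, and (i) proves the claim.

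\emph{Step 2.} By (ii), each of the events $|B|\le10$ and $|Z|\le10$ has probability at least $3/4$. Fix a permitted $u_0\in[-10,10]$ and put $T(v):=R(u_0,u_0+v)$. By \eqref{E.R1}, $T(s+30)\le R(u,s)\le T(s-30)$ for $|u|\le10$. Hence
\begin{equation}\label{E.T}
 T(-40)\ge\tfrac12,\qquad T(s+30)\le\tfrac43P(|B|\le10,\,Z\ge s).
\end{equation}
We show that
\begin{equation}\label{E.s2}
 T(v)=O\big(e^{-kv-v/(4t)}\big)\quad\text{for }v\ge0.
\end{equation}
Let $s\ge3t$. Monotonicity of $H$ in its first argument, \eqref{E.choice}, (i) and (ii) give
\begin{align*}
 H(s,t-1)&\ge t^{-2}/2-P(Z>3t\mid Z\ge2t)\ge t^{-2}/4,\\
 H(s,-\sqrt t)&\ge P(B\ge-\sqrt t)-P(Z>3t)=1-o(1).
\end{align*}
The point $11$ is a convex combination of $-\sqrt t$ and $t-1$ with weight $O(t^{-1/2})$ on the latter. So log-concavity gives $H(s,11)=1-o(1)$, uniformly in $s\ge3t$. By \eqref{E.T}, $T(3t+30)=o(e^{-3kt})$.

The function $\psi(v):=e^{kv}T(v)$ is log-concave, and $e^{-40k}/2\le\psi(-40)\le1$. For large $t$ we thus have $\psi(3t+30)\le\psi(-40)/e$. Consequently
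\[
 \psi(v)\le\exp\Big(-\frac{v+40}{3t+70}\Big)\le e^{-v/(4t)}\quad\text{for }v\ge4t.
\]
For $0\le v\le4t$ we have $\psi(v)=O(1)$ by \eqref{E.T} and (i). This proves \eqref{E.s2}.

\emph{Step 3.} For $u\le t$, \eqref{E.R1} gives $R(u,S)\le T(S-t)$. For $t\le u\le S$, \eqref{E.R3} and \eqref{E.T} give $R(u,S)\le2R(u,u-40)\,T(S-u)$. Splitting according to the value of $B$, we obtain
\begin{align*}
 P(Z\ge S)\le T(S-t)&+2\sum_{l=t}^{S-1}T(S-l-1)\,P(B\ge l,\,Z\ge l-40)\\
 &+P(B\ge S,\,Z\ge S).
\end{align*}
By \eqref{E.s1} and \eqref{E.s2},
\[
 e^{kS}P(Z\ge S)=O\Big(e^{kt-(t^2-1)/4}+t^{-2}\sum_{i\ge0}e^{-i/(4t)}+t^{-2}\Big)=O(1/t).
\]
For large $t$ this contradicts the lower bound in (i).
\end{proof}

The second lemma uses a smoothed exponent measure. It relies on the fact that a submodular function which is invariant along $\one$ is convex. This is familiar from the theory of L-convex functions \cite{Murota}, and the same structure appears in \cite{REZ} as strong MTP2.

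\begin{Lemma}\label{L.entropy}
For $\varepsilon>0$ and $v<\infty$ there is $\eta>0$ with the following property. In a regular d-MTP2 EVC with all $v_{ij}\le v$, the ends of any chain whose links satisfy $\chi\ge\varepsilon$ have $\chi\ge\eta$.
\end{Lemma}

\begin{proof}
The symbol $O(1)$ denotes bounds depending only on $\varepsilon$ and $v$. Call the ends $0$ and $*$, and put
\[
 \mu_j:=\E^0Y_{0j},\qquad\mu'_j:=\E^*Y_{0j},\qquad\Delta_j:=\mu'_j-\mu_j.
\]
Jensen's inequality gives $\E^iY_{ij}\le0$ for all $i,j$. So $\mu_*\le0\le\mu'_*$, and
\[
 \chi_{0*}\ge\exp(-\E^0|Y_{0*}|)\ge\exp(-\Delta_*-\sqrt v).
\]
It therefore suffices to prove $\Delta_*=O(1)$.

\emph{Step 1: equally spaced coordinates.} By \eqref{E.near} and Chebyshev's inequality there is $B=O(1)$ with $\E^jY_{jj'}\ge-B$ for every link, in either direction. For any $i$, Lemma \ref{L.triple}(1) shows that $\E^j[e^{Y_{ji}}\mid Y_{jj'}]$ is non-decreasing in $Y_{jj'}$; this is trivial for $i\in\{j,j'\}$. Its mean is $1$, so
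\[
 \E^iY_{jj'}=\E^j[e^{Y_{ji}}Y_{jj'}]\ge\E^jY_{jj'}\ge-B.
\]
Since $Y_{j'j}=-Y_{jj'}$, we get $|\E^iY_{jj'}|\le B$ and hence $|\Delta_j-\Delta_{j'}|\le2B$.

Put $r:=\lceil64(v+2)\rceil$, $n:=2^{r+2}-1$ and $L:=\Delta_*/n$. We may assume $L>2B$. Then there are distinct members, relabelled $0,1,\dots,n=*$, with $|\Delta_l-lL|\le B$. We pass to this margin, whose dimension is $O(1)$, and must show that $L=O(1)$.

\emph{Step 2: a convex submodular function.} Let $Y:=(Y_{0l})_{l=0}^n$. The exponent measure $\Lambda$ is the image of $e^{-s}\mathrm ds\otimes\PP^0$ under $s\one+Y$. Let $N$ have independent normal coordinates of variance $1$, with $\E N_0=-1/2$ and $\E N_l=1/2$ for $l\ge1$. Let $\lambda$ be the density of the convolution of $\Lambda$ with the law of $N$. It is smooth and positive.

For $N$ independent of $X$, the density $h$ of $X+N$ is MTP2. The measures $e^t\PP(X-t\one\in\cdot)$ converge vaguely to $\Lambda$ as $t\to\infty$ and give mass at most $e^s$ to $[-s,s]^{n+1}$. Since the normal density decays faster than any exponential, $e^th(y+t\one)\to\lambda(y)$. So $\lambda$ is MTP2.

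Write $\lambda(y)=e^{-y_0-\Psi(y)}$. Then $\Psi$ is submodular and $\Psi(y+t\one)=\Psi(y)$. Its Hessian has non-positive off-diagonal entries and zero row sums, so $\Psi$ is convex. On $\{y_0=0\}$, the function $e^{-\Psi}$ is the density under $\PP^0$ of
\[
 \xi_l:=Y_{0l}+G_l-G_0,
\]
where the $G_l$ are independent standard normal variables, independent of $Y$. If $\gamma$ denotes the density of $(G_l-G_0)_{l\ge1}$, this means
\[
 e^{-\Psi(y)}=\E^0\gamma(y-Y)=\E^n\big[e^{-Y_{0n}}\gamma(y-Y)\big].
\]
The coordinates of $Y$ have variance at most $4v$ under both $\PP^0$ and $\PP^n$. So with probability at least $1/2$, the vector $Y$ lies within $O(1)$ of $\mu$ under $\PP^0$, and within $O(1)$ of $\mu'$ under $\PP^n$. Since $\mu'_n\le nL$, it follows that
\begin{gather}
 \Psi\ge-O(1),\qquad\Psi\le O(1)\text{ on the unit ball around }\mu,\label{E.Psi1}\\
 \Psi\big(\mu+L(0,1,\dots,n)\big)\le nL+O(1).\label{E.Psi2}
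\end{gather}

Let $u_l:=(1_{\{i\ge l\}})_{i=0}^n$, $s_0:=0$ and $s_l:=u_1+\dots+u_l$. The points $\mu+Ls_l$ and $\mu+L(l-1)\one$ have minimum $\mu+Ls_{l-1}$ and maximum $\mu+L(l-1)\one+Lu_l$. Hence
\[
 \Psi(\mu+Lu_l)\le\Psi(\mu+Ls_l)-\Psi(\mu+Ls_{l-1})+\Psi(\mu).
\]
Summing and using \eqref{E.Psi1} and \eqref{E.Psi2}, we obtain
\begin{equation}\label{E.upper}
 \sum_{l=1}^n\Psi(\mu+Lu_l)\le nL+O(1).
\end{equation}

\emph{Step 3: a lower bound for the same sum.} Read indices modulo $n+1$, and put
\[
 A_{l,b}:=\frac1b\sum_{i=l}^{l+b-1}(\xi_i-\mu_i),\qquad D_{l,b}:=A_{l,b}-A_{l-b,b}.
\]
Let $e_b\in[0,v+2]$ be the average over $l$ of $\E^0A_{l,b}^2$. By the parallelogram law, the average of $\E^0D_{l,b}^2$ equals $4(e_b-e_{2b})$. So for some $b\in\{1,2,4,\dots,2^{r-1}\}$ this average is at most $4(v+2)/r\le1/16$. At most a quarter of all $l$ then have $\E^0D_{l,b}^2>1/4$. Since $b\le(n+1)/8$, at most a quarter violate $b\le l\le n+1-b$.

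Let $l$ be one of the remaining indices, of which there are at least $(n+1)/2$. The variable $D_{l,b}$ is a linear functional of $\xi-\mu$ that takes the value $1$ at $u_l$. It is centred and log-concave, with standard deviation at most $1/2$. Consider the ball of radius $1/2$ around $\mu+Lu_l/2$ in $\{y_0=0\}$. By convexity and \eqref{E.Psi1}, $\Psi\le\frac12\Psi(\mu+Lu_l)+O(1)$ on this ball. Together with \eqref{E.lc} this gives
\[
 \exp\big(-\tfrac12\Psi(\mu+Lu_l)-O(1)\big)\le\PP^0\big(D_{l,b}\ge L/2-O(1)\big)\le e^{-L+O(1)}.
\]
Thus $\Psi(\mu+Lu_l)\ge2L-O(1)$. For the other indices we use $\Psi\ge-O(1)$. The sum in \eqref{E.upper} is therefore at least $(n+1)L-O(1)$, and so $L=O(1)$.
\end{proof}

\end{document}
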